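# Set Intersection Theorems with Necessary and Sufficient Horn Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Tseng proved that a retractive nested sequence of nonempty closed sets in $\mathbb R^n$ has nonempty intersection. We show that the intersection contains a horn-shaped region over every frame of directions along which the sequence goes to infinity. We then characterize the nested sequences whose intersection with every retractive sequence is nonempty whenever it is termwise nonempty. A second family of horns gives the analogous characterization for sequences without critical directions. It also identifies the closed sets over which every problem with real-valued bidirectionally flat convex data and finite value has a solution. Finally, for closed sets whose asymptotic directions are recurrent, the first horn condition is necessary and sufficient for the Frank-Wolfe Theorem to hold after all intersections with polyhedra and products with compact sets.

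## 1. INTRODUCTION

This paper concerns the intersection $S_\infty=\cap_kS_k$ of a nested sequence of nonempty closed sets in $\mathbb R^n$. When the $S_k$ are the feasible level sets of a minimization problem, with levels decreasing to the optimal value, $S_\infty$ is the set of optimal solutions. The theory of Bertsekas and Tseng [BeT04], whose terms are recalled in Sections 2 and 3, includes the following results.

(a) A retractive sequence has nonempty intersection. So does $\{X_k\cap S_k\}$, if its terms are nonempty and both $\{X_k\}$ and $\{S_k\}$ are retractive [BeT04, Props. 2.1, 2.2].

(b) Let the asymptotic directions of a closed set $X$ be retractive local horizon directions. Then $X$ can be intersected in the same way with finitely many sequences that have no critical directions. Consequently, problems over $X$ with real-valued bidirectionally flat convex data attain their finite optimal values [BeT04, Props. 3.2, 4.3].

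(c) For the same sets $X$, every quadratic function with finite infimum over $X$ attains it [BeT04, Prop. 4.5].

In all three results, retractiveness of $\{X_k\}$ or $X$ is only a sufficient condition. We replace it by conditions that are both necessary and sufficient. An asymptotic direction records the leading term of an unbounded sequence. We record all its unbounded terms and its finite remainder in an *asymptotic frame*, and we attach to each frame two families of sets, the *outer* and *inner horns*. A sequence has the outer (inner) *horn property* if its intersection meets all the outer (inner) horns over its asymptotic frames. Our results are as follows.

(a′) The intersection of a retractive sequence contains an outer horn over each asymptotic frame (Prop. 2.1). A sequence $\{X_k\}$ satisfies the second conclusion of (a) for every retractive $\{S_k\}$ if and only if it has the outer horn property (Prop. 2.2).

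(b′) Each of the two conclusions of (b) holds if and only if $X$ has the inner horn property. Here criticality is understood with respect to $X$ or to $\mathbb R^n$ (Props. 3.1 and 4.1).

(c′) Let the asymptotic directions of $X$ be *recurrent*, which is weaker than being local horizon directions. Then the conclusion of (c) holds on all the sets $(X\cap P)\times K$, with $P$ polyhedral and $K$ compact, if and only if $X$ has the outer horn property (Prop. 4.2).

We also apply (a′) to problems whose cost and constraint functions are concave, or are cubic and bounded below on a polyhedron containing the feasible set (Prop. 4.3).

Retractive sets go back to Auslender [Aus00]. Existence conditions related to those of [BeT04] were developed by Ozdaglar and Tseng [OzT06] and by Rele and Nedić [ReN24]. The closest exact results known to us assume more structure. Klee [Kle60] showed that the closed convex sets without flat asymptotes are those with closed projections, and that they are stable under finite intersection. Martínez-Legaz, Noll, and Sosa [MNS19] showed that these are the convex sets on which convex polynomials attain their finite infima. For convex sets, the inner horn property reduces to Klee's condition. The same authors proved that the sum of a compact set and a closed convex cone satisfies the Frank-Wolfe Theorem [FrW56] if and only if the cone is polyhedral, sufficiency being due to Kummer [Kum77]. Our characterizations require neither convexity nor such a decomposition.

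In another direction, Luo and Zhang [LuZ99] and Lee, Li, and Pham [LLP26] add one convex quadratic or convex polynomial constraint to a quadratic program, and Del Pia and Sommerfeld [DPS26] treat integer variables. Those results are complementary to ours (see Example 4.1). The expansion of a sequence along successive directions is known; see Grynkiewicz [Gry20] and Dudík, Schapire, and Telgarsky [DST22]. To our knowledge, the horn conditions and the characterizations (a′)-(c′) are new.

Section 2 treats retractive sequences, Section 3 treats sequences without critical directions, and Section 4 gives the existence results.

A *nested sequence* always consists of nonempty closed sets with $S_{k+1}\subset S_k$. A nonempty closed set is identified with the corresponding constant sequence. We use the Euclidean norm and write $x'y$ for the inner product. Definitions and numbers quoted from [BeT04] refer to the 2004 report.

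## 2. ASYMPTOTIC FRAMES AND HORNS

A vector $d\ne0$ is an *asymptotic direction* of a nested sequence $\{S_k\}$ if there are $x_k\in S_k$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d/\|d\|$. It is *retractive* if, for every such $\{x_k\}$ and every $\bar\alpha>0$, there is a $\bar k$ such that $x_k-\alpha d\in S_k$ for all $\alpha\in(0,\bar\alpha]$ and $k\ge\bar k$. The sequence is retractive if all its asymptotic directions are. Polyhedra are retractive, and so are finite, termwise nonempty intersections of retractive sequences [BeT04, Props. 2.2, 2.5].

If $f:\mathbb R^n\to\mathbb R$ is concave and $\{\gamma_k\}$ is nonincreasing with finite limit $\gamma$, then the sets $\{f\le\gamma_k\}$, when nonempty, form a retractive sequence. The argument is that of [BeT04, Prop. 2.6]. If $f(x_k-\alpha_kd)>\gamma_k$ infinitely often, with $\alpha_k\in(0,\bar\alpha]$, then $d$ is a direction of recession of $\{f\ge\gamma\}$. Hence $f$ is nondecreasing along $d$, contrary to $f(x_k)\le\gamma_k$.

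**Definition 2.1:** A *frame* $F=(r;d_1,\dots,d_m)$ consists of a point $r$ and $m\ge0$ linearly independent vectors. Let $L_i=\operatorname{span}\{d_1,\dots,d_i\}$ and $L_0=\{0\}$. The coordinates of $x$ relative to $F$ are given by
$$x=r+\sum_{i=1}^m s_i(x)d_i+z(x),\qquad z(x)\in L_m^\perp\cong\mathbb R^{n-m}.$$
We put $s_{m+1}\equiv1$ and $\rho_i=s_i/s_{i+1}$ for $i=1,\dots,m$. A sequence $\{x_k\}$ *follows* $F$ if $z(x_k)\to0$ and $\rho_i(x_k)\to+\infty$ for all $i$. If in addition $x_k\in S_k$ for all large $k$, then $F$ is an *asymptotic frame* of $\{S_k\}$.

The asymptotic frames with $m=0$ are the points of $S_\infty$. For $m\ge1$, the first vector of an asymptotic frame is an asymptotic direction.

**Lemma 2.1:**

(a) Every sequence of points has a subsequence that follows a frame. In particular, every nested sequence has an asymptotic frame.

(b) A sequence that follows $F$ also follows $(w;e_1,\dots,e_m)$ whenever $w\in r+L_m$ and $e_i\in d_i+L_{i-1}$ for all $i$.

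**Proof:** (a) We use induction on the dimension. If there is a convergent subsequence, take $m=0$. Otherwise, pass to a subsequence with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d_1$. The projections $y_k$ of $x_k$ on $d_1^\perp$ satisfy $\|y_k\|=o(d_1'x_k)$. A subsequence of $\{y_k\}$ follows a frame $(r;d_2,\dots,d_m)$ in $d_1^\perp$, and the corresponding $x_k$ follow $(r;d_1,\dots,d_m)$. By nesting, a subsequence of points $x_k\in S_k$ again has its $k$th term in $S_k$.

(b) The new $i$th coordinate is $s_i$ plus a fixed linear combination of $s_{i+1},\dots,s_{m+1}$, so its ratio to $s_i$ tends to 1. **Q.E.D.**

A *profile* is a continuous nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ with $\varphi(t)\ge t$. Any function on $[0,\infty)$ that is bounded above on bounded intervals is dominated by a profile.

**Definition 2.2:** With the convention $\rho_0=\rho_{m+1}=0$, the *outer horn* and the *inner horn* over $F$ with profile $\varphi$ are, respectively,
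$$\{x\in r+L_m\mid \rho_i\ge\varphi(\rho_{i-1}),\ i=1,\dots,m\},$$
$$\{x\in r+L_m\mid \rho_i\ge\varphi(\rho_{i+1}),\ i=1,\dots,m\}.$$
A nested sequence $\{X_k\}$ has the *outer (inner) horn property* if $X_\infty$ meets every outer (inner) horn over every asymptotic frame of $\{X_k\}$.

For $M\ge1$ we also use the polyhedral *sector*
$$\Sigma(M)=\{x\in r+L_m\mid s_i\ge Ms_{i+1},\ i=1,\dots,m\}.$$
For $m\le1$ both horns equal $\Sigma(\varphi(0))$, which is a point or a half-line.

**Example 2.1.** For the frame $(0;(1,0),(0,1))$ in the plane, $\rho_1=x_1/x_2$ and $\rho_2=x_2$. With $\varphi(t)=t+1$, the inner horn lies in $\{x_1>x_2^2\}$ and the outer horn lies in $\{x_1<x_2^2\}$. Thus the inside $\{x_1\ge x_2^2\}$ of the parabola lacks the outer horn property, and the outside $\{x_1\le x_2^2\}$ lacks the inner one.

**Example 2.2.** Every horn with $m\ge1$ contains a half-line, obtained by increasing $\rho_m$ in the outer case and $\rho_1$ in the inner case. Hence a closed set that meets every half-line has both properties. One such set is $\{x\mid \|x\|\text{ is an integer}\}$, which has no retractive direction.

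**Lemma 2.2:** Let a set $X$ meet every outer horn over $F$, and let $1\le i\le m$ and $b\ge1$. Then there is a sequence in $X\cap(r+L_m)$ along which $\rho_1,\dots,\rho_i$ converge to finite limits that are at least $b$, while $\rho_{i+1},\dots,\rho_m\to\infty$. The same holds for inner horns with the order of the ratios reversed.

**Proof:** By compactness, it suffices to find an integer $T\ge b$ such that for every $M$ some point of $X\cap(r+L_m)$ satisfies
$$\rho_1,\dots,\rho_i\in[b,T],\qquad \rho_{i+1},\dots,\rho_m\ge M.$$
Suppose that for each $T$ this fails for some $M(T)$. Take a profile with $\varphi(0)\ge b$ and $\varphi(t)\ge M(\lceil t\rceil)$ for $t\ge b$. On its outer horn we have $b\le\rho_1\le\dots\le\rho_m$. A point of $X$ in this horn therefore contradicts the choice of $M(T)$ for $T=\lceil\rho_i\rceil$. The inner case is symmetric. **Q.E.D.**

### Retractive Sequences

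The definition of retractiveness involves only bounded steps. By repeating these steps, we can remove the entire leading term of a sequence.

**Lemma 2.3:** Let $d$ be a retractive direction of $\{S_k\}$. There are an open cone $V(d)$ containing $d$ and a scalar $a(d)$ with the following properties.

(a) If $(w;d,e_2,\dots,e_m)$ is an asymptotic frame, $m\ge2$, and $e_2\in V(d)$, then $(w;e_2,\dots,e_m)$ is an asymptotic frame.

(b) If $(w;d)$ is an asymptotic frame, $w\in V(d)$, and $\|w\|>a(d)$, then $w\in S_\infty$.

**Proof:** For $j\ge1$ let
$$V_j=\{x\mid d'x>(1-1/j)\|d\|\|x\|\},\qquad W_j=\{x\in V_j\mid\|x\|>j\}.$$
We claim that for some $j$,
$$k\ge j,\quad x\in W_j,\quad t\ge0,\quad x+td\in S_k\quad\Longrightarrow\quad x\in S_k.\tag{2.1}$$
Since $W_j+td\subset W_j$ for $t\ge0$, it is enough to prove this for $t\le1$. If no $j$ works, there are $k_j\ge j$, $x_j\in W_j\setminus S_{k_j}$, and $t_j\in(0,1]$ with $x_j+t_jd\in S_{k_j}$. Pass to a subsequence on which $k_j$ is strictly increasing. Let $y_k=x_j+t_jd$, where $j$ is the first index of the subsequence with $k_j\ge k$. Then $y_k\in S_k$, and $y_k$ goes to infinity in the direction $d$. But $y_{k_j}-t_jd\notin S_{k_j}$, contrary to retractiveness.

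Fix $j$ satisfying (2.1), and put $V(d)=V_j$ and $a(d)=j$. Let $x_k\in S_k$ follow the frame in (a) or (b). In either case $x_k-s_1(x_k)d$ lies in $W_j$ for large $k$, and hence in $S_k$. In case (a) these points follow $(w;e_2,\dots,e_m)$. In case (b) they converge to $w$. **Q.E.D.**

Since asymptotic frames always exist and horns are nonempty, the next result contains [BeT04, Prop. 2.1].

**Proposition 2.1:** If $\{S_k\}$ is a retractive nested sequence, then $S_\infty$ contains an outer horn over each asymptotic frame of $\{S_k\}$.

**Proof:** Let $(r;d_1,\dots,d_m)$ be an asymptotic frame. The case $m=0$ is clear, so let $m\ge1$. Call $e\in d_i+L_{i-1}$ *admissible* if $(w;e,e_{i+1},\dots,e_m)$ is an asymptotic frame for all $w\in r+L_m$ and all $e_j\in d_j+L_{j-1}$, $j>i$. Admissible vectors are asymptotic directions, so they are retractive. By Lemma 2.1(b), $d_1$ is admissible. By Lemma 2.3(a), if $e\in d_i+L_{i-1}$ is admissible and $i<m$, then so is every vector in $V(e)\cap(d_{i+1}+L_i)$.

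Put $u_1=d_1$ and $u_{i+1}=d_{i+1}+\rho_iu_i$. Then $u_i\in d_i+L_{i-1}$ is a continuous function of $(\rho_1,\dots,\rho_{i-1})$, and the point of $r+L_m$ with ratios $\rho_1,\dots,\rho_m$ is $r+\rho_mu_m$. We construct profiles $\varphi_1,\dots,\varphi_m$ such that $u_i$ is admissible whenever
$$\rho_j\ge\varphi_i(\rho_{j-1}),\qquad j=1,\dots,i-1.\tag{2.2}$$
Any profile will do for $\varphi_1$.

Given $\varphi_i$ and an integer $T\ge0$, the tuples satisfying (2.2) and $\rho_{i-1}\le T$ form a compact set. The corresponding vectors $u_i$ form a compact set $U_T$ of admissible vectors, which is covered by finitely many of the open cones $V(e)$, $e\in U_T$. Hence there is an $M(T)$ such that the following holds for all $u\in U_T$ and $\rho\ge M(T)$.

(1) If $i<m$, then $d_{i+1}+\rho u$ lies in one of these cones, and so is admissible.

(2) If $i=m$, then $r+\rho u$ lies in one of these cones $V(e)$ and has norm greater than $a(e)$. So it belongs to $S_\infty$, by Lemma 2.3(b).

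Choose a profile $\varphi_{i+1}\ge\varphi_i$ with $\varphi_{i+1}(t)\ge M(\lceil t\rceil)$. For $i<m$ this continues the construction. For $i=m$, the outer horn with profile $\varphi_{m+1}$ lies in $S_\infty$. **Q.E.D.**

**Proposition 2.2:** For a nested sequence $\{X_k\}$, the following are equivalent.

(i) $\{X_k\}$ has the outer horn property.

(ii) $X_\infty\cap S_\infty\ne\emptyset$ for every retractive nested sequence $\{S_k\}$ such that $X_k\cap S_k\ne\emptyset$ for all $k$.

When these hold, each sequence $\{X_k\cap S_k\}$ in (ii) also has the outer horn property.

**Proof:** Assume (i). An asymptotic frame of $\{X_k\cap S_k\}$ is an asymptotic frame of both sequences. By Prop. 2.1, $S_\infty$ contains an outer horn over it, with some profile $\psi$. For any profile $\varphi$, the set $X_\infty$ meets the outer horn with profile $\max\{\varphi,\psi\}$. This proves the last assertion, and (ii) follows by Lemma 2.1(a).

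Assume (ii). Let $x_k\in X_k$ follow $F$, and let $\varphi$ be a profile. We construct a retractive sequence that meets $\{X_k\}$ termwise and whose intersection lies in the given outer horn. The function
$$G(u,v)=\sum_{l=1}^\infty\max\{0,u-\varphi(l)v\}\in[0,\infty]$$
is lower semicontinuous, positively homogeneous, and subadditive. For $1\le i<m$ let
$$C_{i,k}=\{x\mid 0<s_{i+1}<ks_{i+2},\ \ G(s_{i+1},s_{i+2})<s_i\}.$$
Under the first two inequalities, only the terms with $l<k$ contribute to $G$. So $C_{i,k}$ is open. It increases with $k$ and does not contain $r$.

For fixed $i$, the complements of the $C_{i,k}$ form a retractive sequence. Otherwise, for infinitely many $k$ there are points $y_k\in C_{i,k}$, going to infinity in a direction $d$, and scalars $\alpha_k>0$ with $y_k+\alpha_kd\notin C_{i,k}$. Let $\sigma_j$ be the value at $d$ of the linear part of $s_j$. Dividing by $\|y_k\|$ and passing to the limit gives
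$$\sigma_{i+1}\ge0,\qquad\sigma_{i+2}\ge0,\qquad G(\sigma_{i+1},\sigma_{i+2})\le\sigma_i.$$
Since $G(u,0)=\infty$ for $u>0$, we have $\sigma_{i+1}\le k\sigma_{i+2}$ for large $k$. Subadditivity then yields $y_k+\alpha_kd\in C_{i,k}$, a contradiction.

Let $S_k$ consist of the points that lie outside $C_{i,k}$ for all $1\le i<m$ and satisfy
$$|z_j|\le\frac1{k+1}\quad(j=1,\dots,n-m),\qquad s_i\ge\varphi(0)s_{i+1}\quad(i=1,\dots,m).$$
For fixed $k$ we have $x_l\in X_k\cap S_k$ for all large $l$, because $z(x_l)\to0$ and all the ratios tend to infinity. The sequence $\{S_k\}$ is a finite intersection of retractive sequences, so (ii) gives a point of $X_\infty\cap S_\infty$.

At this point $z=0$, all the ratios are at least $\varphi(0)$, and $s_i\le G(s_{i+1},s_{i+2})$ for $i<m$. Fix $i<m$, and let $N$ be the number of indices $l\ge1$ with $\varphi(l)<\rho_{i+1}$. Then $G(s_{i+1},s_{i+2})\le Ns_{i+1}$, so $1\le\rho_i\le N$. Therefore $\varphi(\rho_i)\le\varphi(N)<\rho_{i+1}$, and the point lies in the outer horn. **Q.E.D.**

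Thus the sequences with the outer horn property form the largest class that has the nonempty intersection property and is stable under termwise nonempty intersection with retractive sequences.

## 3. INNER HORNS AND NONCRITICAL SEQUENCES

Let $S_\infty\neq\emptyset$. An asymptotic direction $d$ of $\{S_k\}$ is a *horizon direction with respect to a set* $G$ if, for each $x\in G$, we have $x+\alpha d\in S_\infty$ for all large $\alpha$. It is a *local horizon direction* if this holds with $G=S_\infty$. We call $\{S_k\}$ *noncritical with respect to* $G$ if $S_\infty\ne\emptyset$ and each asymptotic direction is either a horizon direction with respect to $G$ or a retractive local horizon direction. This condition becomes weaker as $G$ shrinks.

A convex function $f:\mathbb R^n\to\mathbb R$ is *bidirectionally flat* if it is constant along every direction $d$ with $\lim_{\alpha\to\infty}f(\alpha d)/\alpha=0$. Convex polynomials are examples. If $\{\gamma_k\}$ is nonincreasing with limit 0, the level sets $\{f\le\gamma_k\}$ of such a function, when nonempty, form a sequence that is noncritical with respect to $\mathbb R^n$ [BeT04, Example 3.4].

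We call a closed convex set *asymptote-free* if all its linear images are closed; cf. [Kle60]. These sets share the following property with noncritical sequences.

**Lemma 3.1:** Let $G$ be a set, and let $\{S_k\}$ be either noncritical with respect to $G$, or constant and equal to an asymptote-free convex set. For every asymptotic frame $(r;d_1,\dots,d_m)$ there are sets $T_0=S_\infty,T_1,\dots,T_m$ such that $r\in T_m$ and, for $i=1,\dots,m$,
$$x\in T_i\cap(G+L_i)\quad\Longrightarrow\quad x+\alpha d_i\in T_{i-1}\ \text{ for all large }\alpha.\tag{3.1}$$

**Proof:** In the convex case, let $T_i=S_\infty+L_i$, which is closed and convex. Let $x_k\in S_\infty$ follow the frame. Since $r+z(x_k)\in T_m$, we have $r\in T_m$. The points $x_k-\sum_{j<i}s_j(x_k)d_j$ of $T_{i-1}$ go to infinity in the direction $d_i$, so $d_i$ is a direction of recession of $T_{i-1}$. As $T_i=T_{i-1}+\mathbb Rd_i$, (3.1) follows.

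In the noncritical case we may assume $m\ge1$. Starting with $e_1=d_1$, we construct $e_i\in d_i+L_{i-1}$ such that $(r;e_i,d_{i+1},\dots,d_m)$ is an asymptotic frame. If $e_i$ is a horizon direction with respect to $G$, we stop and put $\nu=i$. Otherwise $e_i$ is a retractive local horizon direction, and there are two cases.

(1) If $i<m$, choose $e_{i+1}=d_{i+1}+\alpha e_i\in V(e_i)$ with $\alpha$ large. Lemmas 2.1(b) and 2.3(a) allow us to continue.

(2) If $i=m$, Lemmas 2.1(b) and 2.3(b) give $r+\alpha e_m\in S_\infty$ for large $\alpha$. We stop and put $\nu=m+1$.

Let $T_i=S_\infty+L_i$ for $i<\nu$, and $T_i=\mathbb R^n$ for $i\ge\nu$. Then $r\in T_m$, and (3.1) is trivial for $i>\nu$. For $i\le\nu$, a point $x$ as in (3.1) lies in $y+\beta e_i+L_{i-1}$ for some scalar $\beta$, with $y\in S_\infty$ if $i<\nu$ and $y\in G$ if $i=\nu$. For large $\alpha$,
$$x+\alpha d_i\in y+(\alpha+\beta)e_i+L_{i-1}\subset S_\infty+L_{i-1}=T_{i-1}.$$
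**Q.E.D.**

For the converse we need to construct a cost function whose infimum is not attained. Let $\mathcal H$ be the set of convex functions $h:\mathbb R\to\mathbb R$ with $h(t)/|t|\to\infty$ as $|t|\to\infty$.

**Lemma 3.2:** Let $E\subset[1,\infty)\times[0,\infty)$ be such that $E_b=\{(t,y)\in E\mid t\le b\}$ is compact for each $b$, and $y/t$ is unbounded on $E$. Then there is an $h\in\mathcal H$ such that $h(t)-y$ is positive on $E$ and has infimum 0 over $E$.

**Proof:** Let $h_0=0$ and $b_1=0$. Suppose that $h_{l-1}$ is convex and piecewise linear with finitely many pieces, and that $h_{l-1}(t)>y$ on $E_{b_l}$. For $c\ge1$ put
$$h^c(t)=h_{l-1}(t)+c\max\{0,|t|-b_l\}.$$
Since $y/t$ is unbounded, there is a $b_{l+1}\ge b_l+1$ such that $h^1(t)<y$ somewhere on $E_{b_{l+1}}$.

The minimum of $h^c(t)-y$ over $E_{b_{l+1}}$ is continuous in $c$ and negative at $c=1$. It is positive for large $c$, because the open sets $\{h^c(t)>y\}$ increase with $c$ and cover this compact set. Choose $c>1$ for which the minimum lies in $(0,1/l]$, and let $h_l=h^c$.

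The limit $h$ of the $h_l$ agrees with $h_l$ on $[-b_{l+1},b_{l+1}]$, and $h(t)\ge\sum_l\max\{0,|t|-b_l\}$. It therefore has all the required properties. **Q.E.D.**

**Proposition 3.1:** For a nested sequence $\{X_k\}$, the following are equivalent.

(i) $\{X_k\}$ has the inner horn property.

(ii) If $(r;d_1,\dots,d_m)$ is an asymptotic frame of $\{X_k\}$ with $m\ge1$, then so is $(r+\alpha d_m;d_1,\dots,d_{m-1})$ for arbitrarily large $\alpha$.

(iii) Let each of the nested sequences $\{S_k^1\},\dots,\{S_k^p\}$ be either noncritical with respect to $X_\infty$, or constant and equal to an asymptote-free convex set. If $X_k\cap S_k^1\cap\dots\cap S_k^p\ne\emptyset$ for all $k$, then $X_\infty\cap S_\infty^1\cap\dots\cap S_\infty^p\ne\emptyset$.

(iv) Let $f_0,\dots,f_p$ be real-valued bidirectionally flat convex functions. If each $X_k$ contains a point where $f_0\le1/(k+1)$ and $f_1,\dots,f_p\le0$, then $X_\infty$ contains a point where $f_0,\dots,f_p\le0$.

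**Proof:** (i)$\Rightarrow$(ii). Given $b\ge1$, Lemma 2.2 provides a sequence in $X_\infty\cap(r+L_m)$ with $\rho_m\to\alpha\ge b$ and $\rho_1,\dots,\rho_{m-1}\to\infty$. It follows the shortened frame.

(ii)$\Rightarrow$(iii). Let $(r;d_1,\dots,d_m)$ be an asymptotic frame of the termwise intersection. Apply Lemma 3.1 to each $\{S_k^j\}$, with $G=X_\infty$, to obtain sets $T_i^j$. We construct $r_m=r,r_{m-1},\dots,r_0$ such that $(r_i;d_1,\dots,d_i)$ is an asymptotic frame of $\{X_k\}$ and $r_i\in T_i^j$ for all $j$.

Given $r_i$ with $i\ge1$, applying (ii) $i$ times shows that $r_i\in X_\infty+L_i$. By (3.1), we have $r_i+\alpha d_i\in\cap_jT_{i-1}^j$ for all large $\alpha$. By (ii), one of these points can serve as $r_{i-1}$. The final point $r_0$ lies in $X_\infty$ and in every $S_\infty^j$.

(iii)$\Rightarrow$(iv). The level set sequences in (iv) are noncritical with respect to $\mathbb R^n$.

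(iv)$\Rightarrow$(i). Suppose that $x_k\in X_k$ follow $F$, and that $X_\infty$ misses the inner horn over $F$ with profile $\varphi$. Consider systems of the form
$$x\in\Sigma(M),\qquad g_i(s_{i+1})-s_i\le0\quad(i\in I),\tag{3.2}$$
where $M\ge1$, $I\subset\{1,\dots,m-1\}$, and $g_i\in\mathcal H$. Their constraint functions are bidirectionally flat. Indeed, the asymptotic slope of $g_i(s_{i+1})-s_i$ vanishes only along directions that leave both $s_{i+1}$ and $s_i$ unchanged.

Take first $M=\varphi(0)$, $I=\{1,\dots,m-1\}$, and $g_i(t)=\int_0^{2|t|}\varphi\ge|t|\varphi(|t|)$. A solution then satisfies $\rho_m\ge\varphi(0)$ and $\rho_i\ge\varphi(s_{i+1})\ge\varphi(\rho_{i+1})$ for $i<m$, so it lies in the inner horn. Thus some system (3.2) has no solution in $X_\infty$. Choose such a system with $I$ of least cardinality.

Suppose that $I=\emptyset$. After passing to a subsequence and changing the signs of some coordinates of $z$, we have $z(x_k)\ge0$ for all $k$. Apply (iv) to $f_0=\sum_jz_j$ with the constraints $z\ge0$ and $s_i\ge Ms_{i+1}$, $i=1,\dots,m$. It gives a point of $X_\infty\cap\Sigma(M)$, a contradiction.

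Suppose instead that $j\in I$. Let $Y$ be the set of points of $X_\infty$ that satisfy (3.2) with $I\setminus\{j\}$ in place of $I$. On $Y$ we have $1\le s_{j+1}\le s_j<g_j(s_{j+1})$. By minimality, the reduced system has a solution in $X_\infty$ for every larger $M$ as well, so $s_j/s_{j+1}$ is unbounded on $Y$. Apply Lemma 3.2 to the closure of $\{(s_{j+1}(x),s_j(x))\mid x\in Y\}$. It gives a bidirectionally flat function $f_0=h(s_{j+1})-s_j$ that is positive on $Y$ and has infimum 0 there. This contradicts (iv). **Q.E.D.**

The proof shows that the equivalence persists if (iii) is restricted to sequences that are noncritical with respect to $\mathbb R^n$.

Apply (iii) with $X_k=\mathbb R^n$. It shows that every nonempty finite intersection of asymptote-free convex sets, and of sets noncritical with respect to $\mathbb R^n$, satisfies (iv). Such an intersection therefore has the inner horn property. Conversely, (iv) with $f_0(x)=\|Ax-y\|^2$ shows that a set with this property has closed linear images. For convex sets we thus recover Klee's class and his intersection theorem.

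In [BeT04, Prop. 3.2], the relevant directions of $\{X_k\}$ must be retractive local horizon directions. Prop. 3.1 removes both requirements, as the set in Example 2.2 illustrates. On the other hand, that result tests only the directions of certain intersections, and it permits smaller reference sets $G$ when $p\ge2$. Those two refinements are not contained in Prop. 3.1.

**Example 3.1.** The two kinds of sequences cannot be combined freely. The set $\{x_1\ge x_2^2+1/(1+x_2^2)\}$ is noncritical with respect to $\mathbb R^2$. It meets every term of the retractive sequence $\{x_1\le x_2^2+1/(k+1)\}$, but it misses the intersection.

## 4. EXISTENCE OF OPTIMAL SOLUTIONS

We begin with the exact form of [BeT04, Prop. 4.3] for real-valued functions.

**Proposition 4.1: (Bidirectionally Flat Functions)** A nonempty closed set $X$ has the inner horn property if and only if every problem
$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\ \ f_j(x)\le0,\ j=1,\dots,p,$$
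with real-valued bidirectionally flat convex $f_0,\dots,f_p$ and finite optimal value $f^*$, has an optimal solution.

**Proof:** Condition (iv) of Prop. 3.1, applied to $f_0-f^*$, gives an optimal solution. Conversely, for a constant sequence the hypothesis of (iv) says that the optimal value is at most 0. The conclusion of (iv) is immediate if the value is negative, and it follows from attainment if the value is 0. **Q.E.D.**

We turn to nonconvex quadratic costs. As in [MNS19], a set is a *Frank-Wolfe set* if every quadratic function with finite infimum over it attains that infimum.

**Definition 4.1:** A vector $d$ is *recurrent* for $X$ if, for each $x\in X$, we have $x+\alpha d\in X$ for arbitrarily large $\alpha$.

**Proposition 4.2: (Frank-Wolfe Theorem and Its Converse)** Let $X$ be a nonempty closed set all of whose asymptotic directions are recurrent. The following are equivalent.

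(i) $X$ has the outer horn property.

(ii) $(X\times K)\cap Y$ is a Frank-Wolfe set for every $p\ge0$, every compact $K\subset\mathbb R^p$, and every closed $Y\subset\mathbb R^{n+p}$ whose asymptotic directions are all retractive local horizon directions.

(iii) $(X\cap P)\times K$ is a Frank-Wolfe set for every polyhedron $P\subset\mathbb R^n$, every $p\ge0$, and every compact $K\subset\mathbb R^p$.

**Proof:** (i)$\Rightarrow$(ii). Since $K$ is compact, an asymptotic frame of $X\times K$ has the form $((r,w);(d_1,0),\dots,(d_m,0))$, where $w\in K$ and $(r;d_1,\dots,d_m)$ is an asymptotic frame of $X$. So $X\times K$ has the outer horn property. By Prop. 2.2, so does $(X\times K)\cap Y$, if it is nonempty. The asymptotic directions of this set are recurrent for $X\times K$ and are local horizon directions of $Y$, so they are recurrent for the intersection. It therefore suffices to show that $X$ itself is a Frank-Wolfe set.

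Let $q(x)=x'Qx+c'x$, with $Q$ symmetric, be bounded below on $X$. For a recurrent $e$, expanding $q(x+\alpha e)$ shows that
$$e'Qe\ge0,\qquad\text{and}\qquad e'Qe=0\ \Longrightarrow\ \nabla q(x)'e\ge0\quad\forall\,x\in X.\tag{4.1}$$
Take a minimizing sequence $\{x_k\}$ that follows a frame $(r;d_1,\dots,d_m)$. For $2\le i\le m$, Lemma 2.2 gives a sequence in $X\cap(r+L_m)$ whose first $i-1$ ratios converge while the others tend to infinity. Divided by $s_i$, it converges to an asymptotic direction $e_i\in d_i+L_{i-1}$ of $X$. Let $e_1=d_1$, and choose $w\in X\cap(r+L_m)$, which is possible by (i). By Lemma 2.1(b),
$$x_k=w+z_k+\sum_{i=1}^mt_{ik}e_i,$$
where $z_k\to0$, each $t_{ik}\to\infty$, and $t_{jk}/t_{ik}\to\infty$ for $j<i$.

We show by induction that the bilinear form of $Q$ vanishes on $L_i$. Assume that it vanishes on $L_{i-1}$, and put $y_k=x_k-\sum_{j<i}t_{jk}e_j$. By (4.1),
$$q(x_k)=q(y_k)+\sum_{j<i}t_{jk}\nabla q(y_k)'e_j,\qquad\nabla q(y_k)'e_j=\nabla q(x_k)'e_j\ge0\quad(j<i).\tag{4.2}$$
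For $i\le m$ we have $y_k/t_{ik}\to e_i$. Since $q(x_k)$ is bounded,
$$\frac{q(y_k)}{t_{ik}^2}+\sum_{j<i}\frac{t_{jk}}{t_{ik}}\,\frac{\nabla q(y_k)'e_j}{t_{ik}}\to0.$$
The first term tends to $e_i'Qe_i\ge0$, and the others are nonnegative. Moreover, $t_{jk}/t_{ik}\to\infty$ and $\nabla q(y_k)'e_j/t_{ik}\to2e_i'Qe_j$. Hence $e_i'Qe_j=0$ for all $j\le i$, which completes the induction.

Now (4.2) with $i=m+1$ gives $q(x_k)\ge q(w+z_k)\to q(w)$. So $w$ is optimal.

(ii)$\Rightarrow$(iii). Take $Y=P\times\mathbb R^p$.

(iii)$\Rightarrow$(i). We proceed in four steps.

*Step 1: $X$ meets every sector over every asymptotic frame.* Choose the signs of the coordinates of $z$ so that $z\ge0$ along a sequence in $X$ that follows the frame. The infimum of $\sum_jz_j$ over the points of $X$ with $z\ge0$ and $s_i\ge Ms_{i+1}$, $i=1,\dots,m$, is then 0. By (iii) it is attained, at a point of $\Sigma(M)$.

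*Step 2: Let $E=X\cap P\ne\emptyset$ with $P$ polyhedral, and let $v(c)=\inf_{x\in E}c'x$. If $c_l\to c$, and $v(c)$ and all the $v(c_l)$ are finite, then $\liminf_l v(c_l)\ge v(c)$.*

Otherwise $v(c_l)\le\beta<v(c)$ along a subsequence. The function $v$ is concave and upper semicontinuous, so it is continuous on the segment from $c_l$ to $c$. Moving $c_l$ along this segment, we may assume that $v(c_l)=\beta$ for all $l\ge1$. Let
$$K=\{(c,0)\}\cup\{(c_l,1/l)\mid l\ge1\}.$$
The quadratic function $(x,u,\eta)\mapsto u'x+\eta$ has infimum $\beta$ over $E\times K$ and does not attain it. This contradicts (iii).

*Step 3: For every asymptotic frame, every $M\ge1$, and $1\le i\le m$, the set $E=X\cap\Sigma(M)$ has an asymptotic direction in $d_i+L_{i-1}$.*

Translate so that $r=0$. Then $s_1,\dots,s_m$ are linear functions, which we identify with vectors. By Step 1, $E$ contains a sequence that follows the frame. Its asymptotic directions are directions of recession of $\Sigma(M)$, so they lie in $L_m$ and satisfy $s_1\ge\dots\ge s_m\ge0$ and $s_1>0$. Those with $s_1=1$ form a nonempty compact set $D$. A linear function that is positive on $D$ is bounded below on $E$.

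The same is true of a linear function $u$ that is only nonnegative on $D$. If not, choose $y_l\in E$ with $u(y_l)\le-2l$, and $\epsilon_l\in(0,1/l]$ with $\epsilon_ls_1(y_l)\le1$. The functions $c_l=u/l+\epsilon_ls_1$ are positive on $D$, tend to 0, and satisfy $-\infty<v(c_l)\le-1$. This contradicts Step 2.

Since $-s_m$ is unbounded below on $E$, some $d\in D$ has $s_m(d)>0$. This settles the case $i=m$.

For $i<m$ we need $d\in D$ with $s_i(d)>0=s_{i+1}(d)$. Suppose there is none. For $\delta>0$ the function $s_{i+1}-\delta s_i$ is unbounded below on $E$, so
$$\epsilon(\delta)=\max_{d\in D}\big(\delta s_i(d)-s_{i+1}(d)\big)\in(0,\delta].$$
A maximizer $d^\delta$ has $s_i(d^\delta)>0$, and hence $s_{i+1}(d^\delta)>0$. The linear function
$$c_\delta=s_{i+1}-\delta s_i+\epsilon(\delta)s_1$$
is nonnegative on $D$, so it is bounded below on $E$. It vanishes at $d^\delta$, and it tends to $s_{i+1}$ as $\delta\to0$.

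Fix $y\in E$, and let $\tilde E=\{x\in E\mid s_{i+1}(x)\ge s_{i+1}(y)+1\}$. By recurrence, $y+\alpha d^\delta\in\tilde E$ for some $\alpha>0$. Therefore
$$\inf_{\tilde E}c_\delta\le c_\delta(y)\to s_{i+1}(y)<\inf_{\tilde E}s_{i+1}.$$
This contradicts Step 2, applied to $\tilde E$.

*Step 4: $X$ meets every outer horn over every asymptotic frame.*

We use induction on $m$. Step 1 covers $m\le1$, so let $m\ge2$ and let $\varphi$ be a profile. Step 3, with $M=\varphi(0)+1$, gives asymptotic directions $e_i\in d_i+L_{i-1}$, $i=2,\dots,m$, where $e_2=d_2+\alpha d_1$ and $\alpha\ge M$. Take $w\in X\cap(r+L_m)$. By recurrence we can choose $t_m,t_{m-1},\dots,t_2$ successively, each as large as we wish, so that
$$x=w+\sum_{i=2}^mt_ie_i\in X.$$
Hence $\tilde F=(w;e_2,\dots,e_m)$ is an asymptotic frame of $X$.

For any point $w+\sum_{i\ge2}t_ie_i$, let $\tau_i=t_i/t_{i+1}$, where $t_{m+1}=1$. The differences $s_1-\alpha t_2$ and $s_i-t_i$, $i\ge2$, are fixed linear combinations of $t_3,\dots,t_{m+1}$ and of $t_{i+1},\dots,t_{m+1}$, respectively. So there is an $N\ge1$ such that $\tau_2,\dots,\tau_m\ge N$ implies
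$$|\rho_1-\alpha|\le1,\qquad\tau_i/2\le\rho_i\le2\tau_i\quad(i=2,\dots,m).$$
By induction, $X$ meets the outer horn over $\tilde F$ with profile $N+2\varphi(\alpha+1)+2\varphi(2t)$. At a point of this horn, $\rho_1\ge\varphi(0)$ and $\rho_2\ge\varphi(\alpha+1)\ge\varphi(\rho_1)$. Also, $\rho_{i+1}\ge\varphi(2\tau_i)\ge\varphi(\rho_i)$ for $2\le i<m$. The point therefore lies in the given outer horn. **Q.E.D.**

By Prop. 2.1, the sets of [BeT04, Prop. 4.5] satisfy the hypothesis and condition (i) of Prop. 4.2. The extension is strict. For example, every closed set that meets all half-lines also satisfies them, although it may have no retractive direction and no local horizon direction.

**Example 4.1.** Recurrence cannot be dropped. The set $\{0\le x_1\le1,\ x_2\ge0,\ x_1x_2\le1\}$ has the outer horn property, since its unbounded horns are upward half-lines on the $x_2$-axis. Yet $x_1-x_1x_2$ does not attain its infimum $-1$ there.

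Nor can the compact factor be dropped from (iii). For $X=\{x_1\ge x_2^2\}$, every set $X\cap P$ is a Frank-Wolfe set, because a quadratic function attains a finite infimum under one convex quadratic constraint and linear constraints [LuZ99]. But $X$ lacks the outer horn property, by Example 2.1. More generally, Prop. 4.2 identifies which of the convex feasible sets in [LuZ99] and [LLP26] satisfy the stronger conclusion (iii).

Finally, recurrence is unnecessary when the cost is bounded below on a polyhedron containing the feasible set, and the cost may then be cubic. The case $X=\mathbb R^n$, $p=0$, with $f_0$ cubic, of the next result is the theorem of Andronov, Belousov, and Shironin [ABS82]. See Klatte [Kla19] for a proof of that theorem, and Nghi and Tam [NgT25] for other work on nonpolyhedral cubic problems.

**Proposition 4.3: (Cubic and Concave Problems)** Let $X$ be a nonempty closed set with the outer horn property, and let $P$ be a polyhedron. Let each of $f_0,\dots,f_p:\mathbb R^n\to\mathbb R$ be either concave, or a polynomial of degree at most 3 that is bounded below on $P$. If the problem
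$$\text{minimize } f_0(x)\quad\text{subject to } x\in X\cap P,\ \ f_j(x)\le0,\ j=1,\dots,p,$$
has finite optimal value, then it has an optimal solution.

**Proof:** We may apply Prop. 2.2 once we know that all the level set sequences in $P$ are retractive. Concave functions were treated at the start of Section 2. So let $f$ have degree at most 3 and be bounded below on $P$, and let $\{\gamma_k\}$ be nonincreasing. Let $x_k\in P\cap\{f\le\gamma_k\}$ go to infinity in the direction $d$, with $\|d\|=1$. Below, $C$ denotes constants that may change from line to line.

Since $f(x_k)$ is bounded, the cubic part of $f$ vanishes at $d$. Hence
$$f(y+td)=f(y)+b(y)t+a(y)t^2,$$
where $a$ is affine and $b$ has degree at most 2. As $d$ is a direction of recession of $P$, we have $a\ge0$ on $P$, and $b\ge0$ at the points of $P$ where $a=0$. We claim that
$$b(y)\ge-Ca(y)(1+\|y\|),\qquad\forall\,y\in P.\tag{4.3}$$

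Let $\delta=\min_Pa$ and $P_0=\{y\in P\mid a(y)=\delta\}$. If $\delta=0$, then (4.3) holds on $P_0$. If $\delta>0$, minimizing over $t\ge0$ gives $b(y)^2\le4\delta(f(y)-\inf_Pf)$ wherever $y\in P_0$ and $b(y)<0$. Thus $b(y)\ge-C(1+\|y\|)^{3/2}$ on $P_0$, so the quadratic part of $b$ is nonnegative on the recession cone of $P_0$. Writing $P_0$ as the sum of a polytope and this cone, we obtain $b(y)\ge-C(1+\|y\|)$ on $P_0$. Again (4.3) holds on $P_0$.

We pass from $P_0$ to $P$ by Hoffman's error bound [Hof52], which is used in a similar way in [LLP26]. For $y\in P$ it gives $y_0\in P_0$ with
$$\|y-y_0\|\le C(a(y)-\delta)\le Ca(y).$$
Then $\|y_0\|\le C(1+\|y\|)$ and $|b(y)-b(y_0)|\le Ca(y)(1+\|y\|)$. Since $a(y_0)\le a(y)$, this proves (4.3).

Let $u_k=x_k-\|x_k\|d$, so that $\|u_k\|=o(\|x_k\|)$. For a large constant $C$, the point $y_k=u_k+C(1+\|u_k\|)d$ lies in $P$. Indeed, the constraints of $P$ that are constant along $d$ hold as they do at $x_k$, and the others are strictly decreasing along $d$. Thus $x_k=y_k+t_kd$ with $t_k/(1+\|y_k\|)\to\infty$.

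By (4.3), for large $k$ we have $b(y_k)+2a(y_k)t\ge0$ for all $t\ge t_k/2$. Hence $x_k-\alpha d\in P$ and $f(x_k-\alpha d)\le f(x_k)$ for $0\le\alpha\le t_k/2$. So $d$ is retractive. **Q.E.D.**

The degree bound cannot be raised, as the familiar polynomial $x_1^2+(x_1x_2-1)^2$ on $\mathbb R^2$ shows.
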